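# A Short Convergence Proof for Neuro-symbolic Learning of Logical Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-symbolic learning can train a perception network and a set of logical constraints together, without labels for the symbols that connect them. Li et al. (NeurIPS 2023) give such an algorithm. Their main theorem asserts that both learners approach stationarity at rate $\mathcal O(1/\sqrt{K+1})$ when the grounding weight $\alpha$ increases or decreases. We prove this rate with a single descent inequality, by observing that grounding only rescales the gradient of the constraint loss.

For the grounding formula used in the original proof, the argument covers every positive sequence of weights and any number of constraints. When several constraints are grounded by exact joint minimization, it covers increasing weights, under a weaker growth condition than the original one. In the remaining case, joint minimization with decreasing weights, the assertion is false, and we give a counterexample with two constraints.

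## 1 Introduction

A system that learns both to perceive and to reason must let each component supervise the other. In the framework of Li et al. [1], linear constraints are fitted to the predictions of a network. The predictions are then corrected towards the constraints, a step called *symbol grounding*, and the network is trained on the corrected values. Theorem 1 of [1] states that the expected squared gradients of both learners are $\mathcal O(1/\sqrt{K+1})$ in a run of $K+1$ iterations.

The only proof we know is the original one [1, Appendix B]. It tracks a function of the network, the constraints and the groundings. It uses the Woodbury identity, half-step groundings, a Polyak–Łojasiewicz inequality and eigenvalue estimates, first for exact gradients and then for stochastic ones. The tracked function can increase at each iteration, and a schedule for the grounding weight $\alpha$ is imposed to control the increase.

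In this paper, we track the constraint loss $L$ itself. The grounding formula of that proof gives

$$\nabla_\theta L=(\alpha+\|W\|^2)\,\nabla_\theta\ell_1,$$

where $\ell_1$ is the network loss and $W$ is the constraint matrix. Both learners therefore descend $L$, and the usual telescoping sum for stochastic gradient descent gives the rate. None of the devices above is needed, and the bound on the residuals assumed in [1] is proved here.

The original proof treats one constraint and asserts that the general case decomposes. This assertion is only partly correct, and we settle each case.

| Grounding | Increasing $\alpha$, as scheduled in [1] | Decreasing $\alpha$ |
|---|---|---|
| One constraint | Theorem 1(i) | Theorem 1(i) |
| Several, by the formula of the original proof | Theorem 1(i) | Theorem 1(i) |
| Several, by exact joint minimization | Theorem 1(ii) | False (Theorem 2) |

*Organization.* Section 2 recalls the framework. Section 3 states the algorithm and the results. Sections 4–6 give related work, limitations and the conclusion. Appendices A and B contain the convergence proof, and Appendix C contains the counterexample.

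## 2 Neuro-symbolic Learning Framework

Let $\mathcal D$ be a finite training set of inputs $x$ with Boolean label vectors $y$, and let $\mathbb E_{\mathcal D}$ denote its mean. A network with unconstrained Euclidean parameter $\theta$ predicts $f_\theta(x)\in[0,1]^u$. Write $p_\theta=(f_\theta(x);y)\in[0,1]^n$. Norms are Euclidean or Frobenius.

We work in the setting in which [1, Appendix B] defines and analyzes the two losses. Thus the Boolean and box constraints are dropped, and the difference-of-convex (DC) penalties are absent.

### 2.1 Logical Constraint Learning

A system of $m$ constraints $Wp=b$ has parameter $\phi=(W,b)$. The vector $b$ may instead be preset to a nonnegative value, in which case $\phi=W$. The loss is

$$L(\theta,\phi)=\mathbb E_{\mathcal D}\|Wp_\theta-b\|^2+\lambda\|W-W^0\|^2. \tag{1}$$

Here $\lambda>0$, and the initial matrix $W^0\in[0,1]^{m\times n}$ is nonzero, as holds almost surely for the uniform initialization in [1]. We condition on the initialization. For a batch $B$, the loss $L_B$ uses the mean over $B$.

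### 2.2 Symbol Grounding

Fix a prediction $p$, its residual $r=Wp-b$, and a weight $\alpha>0$. The *exact grounding* $\bar p=p-d$ minimizes $\|W\bar p-b\|^2+\alpha\|\bar p-p\|^2$. Setting the gradient to zero gives

$$(\alpha I+W^{\mathsf T}W)\,d=W^{\mathsf T}r. \tag{2}$$

The *explicit grounding* is $\bar p=p-d$ with

$$(\alpha+\|W\|^2)\,d=W^{\mathsf T}r. \tag{3}$$

For $m=1$ the two coincide, because $WW^{\mathsf T}=\|W\|^2$. The algorithm of [1] is formulated with the exact grounding, and its proof uses (3) with $m=1$.

## 3 Algorithms and Analysis

### 3.1 Algorithms

For $k=0,\dots,K$, draw a fresh uniform batch $B_k$ and perform three steps.

**Constraint learning.** With $\tilde h^k=\nabla_\phi L_{B_k}(\theta^k,\phi^k)$, take the proximal point step

$$\phi^{k+1}=\phi^k-\gamma_k(I+\gamma_kD_k)^{-1}\tilde h^k. \tag{4}$$

For a joint step in $\phi$, the matrix $D_k$ is the Hessian $H_k$ of the quadratic $L_{B_k}(\theta^k,\cdot)$. For separate steps in $W$ and $b$, it is the block-diagonal part of $H_k$. We allow both.

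**Symbol grounding.** Ground $p_{\theta^k}$ using $\phi^{k+1}$ and $\alpha_k$. The resulting targets $\bar p^k$ define the network loss $\ell_1^k(\theta)=\mathbb E_{\mathcal D}\|p_\theta-\bar p^k\|^2$. The label coordinates contribute only a constant.

**Network training.** Set $\theta^{k+1}=\theta^k-\eta_k\tilde g^k$, where $\tilde g^k$ is a stochastic gradient of $\ell_1^k$ at $\theta^k$.

The constraint loss at iteration $k$ is $\ell_2^k=L(\theta^k,\cdot)$. The two quantities to be bounded are

$$g^k=\nabla_\theta\ell_1^k(\theta^k),\qquad h^k=\nabla_\phi\ell_2^k(\phi^k).$$

### 3.2 Theoretical Analysis

Put $\tau=1/\sqrt{K+1}$, and let $\mathbb E_k$ denote expectation given the history before iteration $k$. Then $\mathbb E_k\tilde h^k=h^k$. The hypotheses of [1] appear inside its proof, and we state them as follows.

- **(A1) Smoothness.** The network losses have $\mu$-Lipschitz gradients in $\theta$. This applies to each $\ell_1^k$, and to $\|f_\theta(x)-z\|^2$ for each training input $x$ and symbol $z\in\{0,1\}^u$.
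- **(A2) Noise.** $\|\mathbb E_k[\tilde g^k-g^k]\|\le\zeta_0\tau$ and $\mathbb E_k\|\tilde g^k-g^k\|^2\le\zeta+\zeta_v\mathbb E_k\|g^k\|^2$.
- **(A3) Step sizes.** The numbers $\eta_k,\gamma_k$ are deterministic and lie in $[\kappa_1\tau,\kappa_2\tau]$, with $\kappa_1>0$.

The targets in (A1) and the lower bound in (A3) are left implicit in [1], which takes $\zeta_0=0$ in (A2). That paper also assumes bounded residuals and the schedule

$$\rho_k(1-\rho_k)=\mathcal O\big((K+1)^{-2}\big),\qquad \rho_k=\frac{\alpha_k}{\alpha_k+\|W^k\|^2}. \tag{S}$$

We assume neither.

Throughout, $K$ is sufficiently large. The positive constants $c,C$, and those in $\mathcal O(\cdot)$, may depend on the problem, the initialization and the constants in the hypotheses. They do not depend on $k$, $K$ or the particular sequence $(\alpha_k)$.

**Proposition 1.** *Assume (A1) and (A3). Then:*

*(a) $cI\preceq H_k\preceq CI$, the iterates $\phi^k$ stay in a fixed ball, and $\phi^{k+1}-\phi^k=-\gamma_k\tilde h^k+\mathcal O(\tau^2)=\mathcal O(\tau)$.*

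*(b) $\nabla L$ is bounded and Lipschitz for $\phi$ in that ball and all $\theta$.*

*(c) $\|g^k\|\le C$.*

The next proposition is the main observation. Let $G^k=\nabla_\theta L(\theta^k,\phi^{k+1})$.

**Proposition 2.** *Write $W=W^{k+1}$ and $\alpha=\alpha_k$. The explicit grounding satisfies*

$$G^k=(\alpha+\|W\|^2)\,g^k. \tag{5}$$

*Under (A1) and (A3), the exact grounding satisfies*

$$\langle G^k,g^k\rangle\ge\frac{\alpha}{2}\|g^k\|^2-C\Big(\frac{\|W\|^2}{\alpha}\Big)^3. \tag{6}$$

*Remarks.* Both propositions are proved in Appendix A. Identity (5) shows why no schedule is needed for the explicit grounding: changing $\alpha$ changes the length of $g^k$ but not its direction.

**Theorem 1.** *Assume (A1)–(A3), let $m\ge1$, and let $k$ be uniform on $\{0,\dots,K\}$ and independent of the run. Then*

$$\mathbb E\|\nabla_\theta\ell_1^k(\theta^k)\|^2=\mathcal O\Big(\frac1{\sqrt{K+1}}\Big),\qquad \mathbb E\|\nabla_\phi\ell_2^k(\phi^k)\|^2=\mathcal O\Big(\frac1{\sqrt{K+1}}\Big)$$

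*in each of the following cases.*

*(i) The grounding is explicit, and the weights $\alpha_k>0$ are arbitrary. This includes the exact grounding for $m=1$.*

*(ii) The grounding is exact, $\alpha_k\ge\alpha_{\min}$ for a constant $\alpha_{\min}>0$, and $\mathbb E[(\|W^k\|^2/\alpha_k)^3]=\mathcal O(\tau)$.*

*Case (ii) includes every schedule that increases from a fixed positive value and obeys (S). It also includes every schedule with $\alpha_k\ge c(k+1)^{1/6}$.*

*Remarks.* Appendix B gives the proof. The average over $k$ is also the quantity bounded by the telescoping sum in [1].

Allowing $\zeta_0>0$ covers the use of one batch for both learners. Indeed, suppose $\alpha_k\ge\alpha_{\min}$. Then $d$ is uniformly bounded and Lipschitz in $\phi$ on the ball of Proposition 1. Replacing $\phi^{k+1}$ by $\phi^k$ changes both $g^k$ and its estimate on $B_k$ by $\mathcal O(\tau)$, and it makes the estimate unbiased. So (A2) holds automatically in this case.

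It remains to consider the exact grounding with $m\ge2$ and decreasing weights. Write $g(\theta,\phi,\alpha)$ for the network gradient under this grounding, so that $g^k=g(\theta^k,\phi^{k+1},\alpha_k)$.

**Theorem 2.** *Let $m\ge2$, $\bar\alpha>0$ and $\lambda=0.1$. Let $b$ be learned, or preset to the all-one vector. There are a training set, a smooth $f_\theta$, a matrix $W^0$ and $c>0$ such that*

$$\|\nabla_\phi L(\theta,\phi)\|+\|g(\theta,\phi',\alpha)\|\ge c \tag{7}$$

*for all $\theta$, all $\phi,\phi'$ with $\|\phi-\phi'\|\le c$, and all $\alpha\in(0,\bar\alpha]$. This bound persists under small perturbations of $W^0$.*

*Under (A3), the full-batch run from $W^0$ and the all-one $b$ satisfies (A1) and (A2) and has bounded residuals. It satisfies (S) whenever $\alpha_k\le(K+1)^{-2}$.*

*Remarks.* Appendix C gives the proof. Since $\phi^{k+1}-\phi^k=\mathcal O(\tau)$, every iteration with $\alpha_k\le\bar\alpha$ has $\|h^k\|+\|g^k\|\ge c$. Hence the missing case cannot be proved, even with all the hypotheses of [1]. Grounding by (3) restores convergence and removes a linear solve.

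## 4 Related Work

**Neuro-symbolic learning.** The framework, the algorithm and the claimed rate are due to Li et al. [1]. Their proof evaluates the decrease caused by grounding one constraint as $2\rho(1-\rho)r^2$, where $\rho=\alpha/(\alpha+\|W\|^2)$. This leads to (S). However, the minimum of the grounding objective is $\rho r^2$, so the decrease is $(1-\rho)r^2$, which does not vanish as $\alpha\to0$. Theorem 1(i) therefore also closes a gap for one constraint and decreasing weights.

**Training on corrected targets.** It is known that fitting a corrected target can reproduce the gradient of another loss. Frerix et al. [2] and Bartunov et al. [3] show this for backpropagation. The former also note that a proximal correction gives the gradient of a Moreau envelope, which is the distinction between (2) and (3). Seibt et al. [4] prove a related gradient identity for probabilistic neuro-symbolic learning. Identity (5) applies this idea to a constraint that is itself being learned.

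**Stochastic optimization and games.** The descent argument at a random iterate is that of Ghadimi and Lan [5]. The allowance for bias of the order of the step size follows Xu and Yin [6]. By (5), the two learners resemble players in a weighted potential game [7], with a weight that depends on the state. Gradient dynamics without a potential can cycle [8], and Theorem 2 exhibits such an obstruction in the present framework.

## 5 Limitations

**Boolean constraints.** Like the original proof, ours does not analyze the DC penalties. Forcing $W$ to be Boolean would require a different notion of stationarity. For example, if coordinate $j$ of $p_\theta$ is always zero, then $\partial L/\partial W_{ij}=2\lambda(W_{ij}-W^0_{ij})$. This is almost surely nonzero at every Boolean $W$.

**Scope of the counterexample.** The map $f_\theta$ in Theorem 2 is built for the purpose. It rules out a general guarantee, but it does not show that training fails on the tasks studied in [1].

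## 6 Conclusion

The convergence rate of [1] follows from the fact that both learners descend the constraint loss. This holds exactly for the explicit grounding, and up to an error $\mathcal O(\alpha^{-3})$ for the exact grounding. With several exactly grounded constraints and bounded weights, a common stationary point need not exist.

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

*Proof.* (a) The quadratic part of $L_B$ is $\mathbb E_B\|Wp-b\|^2+\lambda\|W\|^2$, with $b$ omitted if it is preset. Since $\|p\|\le\sqrt n$ and $\|b\|\le\|Wp-b\|+\sqrt n\|W\|$, we get $cI\preceq H_k\preceq CI$.

Substitute $(I+\gamma_kD_k)^{-1}=I+\mathcal O(\gamma_k)$ and $\tilde h^k=H_k(\phi^k-\phi^0)+\mathcal O(1)$ into (4). This gives

$$\|\phi^{k+1}-\phi^0\|\le(1-c\gamma_k+C\gamma_k^2)\|\phi^k-\phi^0\|+C\gamma_k.$$

For large $K$ the factor is at most $1-c\gamma_k/2$, so $\|\phi^k-\phi^0\|\le2C/c$ by induction. Thus $\tilde h^k$ is bounded, and (4) gives the stated expansion.

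(b) Fix a training input and write $f=f_\theta(x)$. For the unit vector $e_j$ we have $2f_j=1+\|f\|^2-\|f-e_j\|^2$, so $\nabla f_j$ is $\mu$-Lipschitz. It is also bounded, because

$$0\le f_j(\theta-\nabla f_j/\mu)\le1-\|\nabla f_j\|^2/(2\mu).$$

The claim follows since $L$ is a polynomial in $\phi$ and the finitely many $f_j$.

(c) Each $\ell_1^k$ lies in the finite-dimensional span of $1$ and all the functions $f_j$ and $f_j^2$. On this space modulo constants, both $\sup\|\nabla\psi\|$ and $\operatorname{Lip}(\nabla\psi)$ are norms, since a bounded affine function is constant. These norms are equivalent, so $\|g^k\|\le C\mu$. ∎

### A.2 Proof of Proposition 2

*Proof.* Let $J$ be the Jacobian of $p_\theta$ at $\theta^k$. By the chain rule,

$$g^k=2\,\mathbb E_{\mathcal D}[J^{\mathsf T}d],\qquad G^k=2\,\mathbb E_{\mathcal D}[J^{\mathsf T}W^{\mathsf T}r].$$

So (3) gives (5).

For the exact grounding, (2) gives $\|d\|\le\|W\|\|r\|/\alpha$. Both $J$ and $r$ are bounded by Appendix A.1, so

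$$\|G^k-\alpha g^k\|=2\,\|\mathbb E_{\mathcal D}[J^{\mathsf T}W^{\mathsf T}Wd]\|\le C\|W\|^3/\alpha.$$

Now (6) follows from $2\alpha\langle G^k,g^k\rangle\ge\alpha^2\|g^k\|^2-\|G^k-\alpha g^k\|^2$. ∎

## B Proof of Theorem 1

*Proof.* **Descent.** Write $L^k=L(\theta^k,\phi^k)$. By Proposition 1(a) and (b),

$$L^{k+1}\le L^k-\gamma_k\langle h^k,\tilde h^k\rangle-\eta_k\langle\nabla_\theta L(\theta^k,\phi^k),\tilde g^k\rangle+C\tau^2(1+\|\tilde g^k\|^2).$$

Take $\mathbb E_k$. Using (A2), $\|g^k\|\le C$ and $\nabla_\theta L(\theta^k,\phi^k)=G^k+\mathcal O(\tau)$, we obtain

$$\mathbb E_kL^{k+1}\le L^k-\gamma_k\|h^k\|^2-\eta_k\mathbb E_k\langle G^k,g^k\rangle+C\tau^2.$$

Take expectations and sum over the $K+1=\tau^{-2}$ iterations. Since $L\ge0$, a uniform index $k$ satisfies

$$\mathbb E\big[\gamma_k\|h^k\|^2+\eta_k\langle G^k,g^k\rangle\big]\le C\tau^2. \tag{8}$$

**Case (i).** By (5), (8) and (A3),

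$$\mathbb E\big[\|h^k\|^2+(\alpha_k+\|W^{k+1}\|^2)\|g^k\|^2\big]\le C\tau. \tag{9}$$

This finishes the case if the weights are bounded away from zero.

For arbitrary weights, we use that $W=0$ is far from stationary. With $\hat p=\mathbb E_{\mathcal D}p_\theta$, the gradients at $W=0$ are

$$\nabla_WL=-2b\hat p^{\mathsf T}-2\lambda W^0,\qquad\nabla_bL=2b.$$

If $b\ge0$ is preset, then $\|\nabla_WL\|\ge2\lambda\|W^0\|$, because $b$, $\hat p$ and $W^0$ have nonnegative entries. If $b$ is learned, then $\nabla_WL+(\nabla_bL)\hat p^{\mathsf T}=-2\lambda W^0$. In both cases $\|\nabla_\phi L\|\ge c$ at $W=0$.

Lipschitz continuity gives $c\le\|h^k\|+C\|W^k\|$. Since $W^{k+1}=W^k+\mathcal O(\tau)$, we have $1\le C(\|h^k\|^2+\|W^{k+1}\|^2)$ for large $K$. Multiplying by the bounded quantity $\|g^k\|^2$ yields

$$\|g^k\|^2\le C\big(\|h^k\|^2+\|W^{k+1}\|^2\|g^k\|^2\big).$$

By (9), the expectation of the right side is $\mathcal O(\tau)$.

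**Case (ii).** Insert (6) into (8), and use $\alpha_k\ge\alpha_{\min}$ and $W^{k+1}=W^k+\mathcal O(\tau)$. This gives

$$\mathbb E\big[\|h^k\|^2+\|g^k\|^2\big]\le C\tau+C\,\mathbb E\big[(\|W^k\|^2/\alpha_k)^3\big]=\mathcal O(\tau).$$

It remains to check the two listed schedules, recalling that $W^k$ is bounded. If $\alpha_k\ge\alpha_{\min}$, then $\rho_k\ge c$, so (S) gives $\|W^k\|^2/\alpha_k=(1-\rho_k)/\rho_k=\mathcal O(\tau^4)$. If $\alpha_k\ge c(k+1)^{1/6}$, the average of $\alpha_k^{-3}$ is $\mathcal O(\tau)$. ∎

## C Proof of Theorem 2

*Proof.* We construct two constraints on disjoint coordinates that share a scalar parameter $\theta$. The exact grounding weights their gradients differently, and we arrange for the weighted sum to be always positive.

**Notations.** Let $\varepsilon=0.01$ and $\delta=\varepsilon/(2\bar\alpha+4)$. With the upper sign for $i=1$ and the lower sign for $i=2$, set

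$$a_i=\tfrac14+\varepsilon\big(\pm\sin\theta-\tfrac\delta2\sin2\theta\big),\qquad t_i=\tfrac38\pm\varepsilon\cos\theta,\qquad q_i=\frac{t_i}{a_i}-1.$$

Then $a_i\in[0.23,0.27]$ and $q_i\in[1/3,0.7]$. Hence

$$v_i=(v_{i1},v_{i2})^{\mathsf T}=\sqrt{\lambda/q_i}\,\big(\sqrt{a_i},\ \sqrt{1-a_i-q_i}\big)^{\mathsf T}$$

is smooth and periodic in $\theta$. It satisfies

$$q_i=\frac{\lambda}{\lambda+\|v_i\|^2},\qquad q_iv_{i1}^2=\lambda a_i,\qquad\|v_i\|^2\le2\lambda<\tfrac14. \tag{10}$$

For $i>2$, take $v_i=0$, $q_i=1$ and $a_i=t_i=0$.

Let $e=(1,1,1,1)^{\mathsf T}$ and $\omega^0=(1,0)^{\mathsf T}$. Let $U$ have columns $\frac12(1,1,-1,-1)^{\mathsf T}$ and $\frac12(1,-1,1,-1)^{\mathsf T}$. These columns and $e/2$ are orthonormal.

**The instance.** The inputs are all $x\in\{-1,1\}^m$. The label is always $0$ and its column in $W^0$ is zero, so we omit that coordinate from the formulas. The prediction has $m$ blocks, of which block $i$ is

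$$e/2+x_iUv_i(\theta)\in[0,1]^4.$$

Row $i$ of $W^0$ equals $e/2+U\omega^0=(1,1,0,0)^{\mathsf T}$ on block $i$ and is zero elsewhere.

**Stationarity in $\phi$.** Let $\mathcal A$ be the affine set on which every $b_i=1$ and row $i$ is $w_i=e/2+U\omega_i$, supported on block $i$, with $\omega_i\in\mathbb R^2$. On $\mathcal A$, the residuals are $r_i=x_i\,\omega_i^{\mathsf T}v_i$.

The signs $x_i$ are independent and centered. So on $\mathcal A$ we have $\nabla_bL=0$, and the gradient for row $i$ is supported on block $i$, where it equals

$$2U\big[(\omega_i^{\mathsf T}v_i)v_i+\lambda(\omega_i-\omega^0)\big]. \tag{11}$$

Take $\omega_i=\omega^0-q_iv_{i1}v_i/\lambda$. By (10), $\omega_i^{\mathsf T}v_i=q_iv_{i1}$, so (11) vanishes. This point is therefore the unique minimizer $\phi^*(\theta)$ of the strongly convex function $L(\theta,\cdot)$. At this point, with primes denoting derivatives in $\theta$,

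$$\|w_i\|^2=2-2a_i+a_i(1-q_i)=2-t_i,$$

$$2(\omega_i^{\mathsf T}v_i)(\omega_i^{\mathsf T}v_i')=2q_iv_{i1}v_{i1}'-\frac{2q_i^2v_{i1}^2}{\lambda}v_i^{\mathsf T}v_i'=(q_iv_{i1}^2)'=\lambda a_i'.$$

**The gradient in $\theta$.** The solution of (2) is $d=W^{\mathsf T}(\alpha I+WW^{\mathsf T})^{-1}r$. For orthogonal rows it equals $\sum_iw_ir_i/(\alpha+\|w_i\|^2)$. With $s=\alpha+13/8$, we obtain

$$
\begin{aligned}
g(\theta,\phi^*(\theta),\alpha)
&=\frac{\lambda a_1'}{s-\varepsilon\cos\theta}+\frac{\lambda a_2'}{s+\varepsilon\cos\theta}\\
&=2\lambda\varepsilon\,\frac{(\varepsilon-\delta s)\cos^2\theta+\delta s\sin^2\theta}{s^2-\varepsilon^2\cos^2\theta}
\ \ge\ \frac{2\lambda\varepsilon\delta}{s}>0.
\end{aligned}
$$

The inequality uses $\delta s\le\varepsilon/2$, which holds for $0\le\alpha\le\bar\alpha$.

**The uniform bound.** Near $\phi^*(\theta)$ the matrix $W$ has full row rank, so $g$ extends continuously to $\alpha=0$. By periodicity and compactness, there are $\varrho,g_0>0$ such that $g(\theta,\phi',\alpha)\ge g_0$ whenever $\|\phi'-\phi^*(\theta)\|\le2\varrho$ and $0\le\alpha\le\bar\alpha$.

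Suppose $\|\phi-\phi'\|\le\varrho$. If $\|\phi-\phi^*(\theta)\|\le\varrho$, this lower bound on $g$ applies. Otherwise, uniform strong convexity gives $\|\nabla_\phi L(\theta,\phi)\|\ge c\varrho$. This proves (7).

Adding a matrix $E$ to $W^0$ changes $\nabla_WL$ by $-2\lambda E$ and leaves the function $g$ unchanged. So (7) persists for small $E$, with a smaller $c$.

**The hypotheses.** By (11), the gradient on $\mathcal A$ is parallel to $\mathcal A$. Hence the full-batch Hessian and its block-diagonal part preserve the direction space of $\mathcal A$, and the run stays in $\mathcal A$. Its rows are therefore orthogonal and have norm at least $1$, which gives $\|d\|\le\|r\|$ and $\rho_k\le\alpha_k$.

The residuals are bounded by Proposition 1(a), whose proof does not use (A1). The targets are then bounded, and (A1) holds because $f_\theta$ is smooth and periodic. Full batches satisfy (A2). Finally, $\alpha_k\le(K+1)^{-2}$ gives (S). ∎
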